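# Optimal Local Convergence of High Order Methods at Multiple Solutions of Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract-** We determine how multiplicity limits methods that evaluate $F,F',\dots,F^{(k)}$. We consider smooth equations in real Banach spaces at solutions of corank at most one. The multiplicity $m$ and a splitting of the equation are assumed known. For one-point methods with a uniform one-step error bound on an invariant set, we find the maximal order for all $k$ and $m$. It exceeds one exactly when $m\le k(k+1)$. For arbitrary deterministic methods with memory, the best $R$-order satisfies $\ln R\sim \ln Q\,\ln\ln m/\ln m$ for fixed $k$ as $m\to\infty$, where $Q=k+2$ in the plane and $Q=k+1$ in $\ell^2$. For a scalar equation, in contrast, order $k+1$ is available for every $m$.

**Keywords:** Chebyshev-Halley methods, Banach space, local convergence, multiple solution, optimal order.

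**MSC 2010:** 65J15, 65H10, 65Y20.

## I. Introduction

Let $\mathcal B_1,\mathcal B_2$ be real Banach spaces, and let $F:\Omega\to\mathcal B_2$ be infinitely differentiable on an open set $\Omega\subseteq\mathcal B_1$. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Argyros and George [1] studied the local convergence of the Chebyshev-Halley family of [7],

$$x_{n+1}=x_n-\Big[I+\tfrac12L_n+\tfrac\alpha4L_n^2\big(I-\tfrac12L_n\big)^{-1}\Big]F'(x_n)^{-1}F(x_n), \tag{1.2}$$

where $L_n=F'(x_n)^{-1}F''(x_n)F'(x_n)^{-1}F(x_n)$. They widened its range of application by weakening the smoothness assumptions, but kept the invertibility of $F'(x^*)$. We ask what the same data, or derivatives up to any fixed order $k\ge1$, can achieve without that hypothesis.

As an example, take the Green's kernel $G(s,t)=\min(s,t)-st$ of [1] and the Hammerstein operator on $C[0,1]$ given by

$$F(x)(s)=x(s)-\pi^2\int_0^1G(s,t)\big(x(t)-x(t)^m\big)dt,\qquad m\ge2. \tag{1.3}$$

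At the solution $x^*=0$ the derivative annihilates $\sin\pi s$, so the theorem of [1] does not apply.

We assume that $\mathcal B_1=\mathbb R\times Y$ and $\mathcal B_2=\mathbb R\times Z$, write $x=(\xi,\eta)$ and $F=(f,g)$, and suppose that

$$\partial_\eta g(x^*):Y\to Z\ \text{ is invertible}. \tag{1.4}$$

Such a splitting exists whenever $F'(x^*)$ is Fredholm of index zero with kernel of dimension at most one. The equation $g=0$ defines a curve $\eta=\gamma(\xi)$ through $x^*=(\xi^*,\eta^*)$. The *multiplicity* $m$, assumed finite, is the order of vanishing at $\xi^*$ of

$$\varphi(\xi)=f(\xi,\gamma(\xi)). \tag{1.5}$$

Methods may use $m$ and the splitting. An *evaluation* at $x$ returns $F(x),\dots,F^{(k)}(x)$. We count only evaluations and assume exact arithmetic.

For scalar equations, one evaluation per step gives order $k+1$ for every $m$ [18, 19]. Bounds on the attainable order at simple solutions are given in [2, 19] and, recently, in [3, 4]. At singular solutions of systems, Newton's method is typically linear [6, 9], and accelerations are studied in [5, 12, 13]. Deflation [14] restores quadratic convergence, but in corank one it takes $m-1$ stages [15] and so involves derivatives of order $m$. Other methods for corank one appear in [8, 11, 15]. To our knowledge, none of these works determines how the best possible order depends on $m$. We prove two results on this question.

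* For one-point methods, in the uniform sense of Definition 2.3, the maximal order is the number $p(k,m)$ in (2.2). With the data of (1.2), superlinear convergence in this sense is possible up to multiplicity six and impossible from seven on.
* For arbitrary deterministic methods, the best asymptotic worst-case number of evaluations needed for accuracy $\varepsilon\to0$ is $c_m\ln\ln(1/\varepsilon)$. For fixed $k$ and $m\to\infty$,
$$c_m\sim\frac{\ln m}{\ln Q\,\ln\ln m},$$
where $Q=k+2$ in the plane and $Q=k+1$ in $\ell^2$. The obvious nested iteration, which solves $g=0$ accurately before each scalar step, has a coefficient of order $\ln m$.

Several ingredients are borrowed. Elimination followed by Schröder's iteration is used in [8]. Deliberately stopping short of the solution is the idea of [13], and extrapolation in an $m$-th root is used in [16]. Perturbations that preserve earlier answers go back to [2], and chains of fresh orthogonal directions to [17]; see also [10].

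Section II treats one-point methods, and Section III treats methods with memory. Section IV contains examples.

## II. Local Convergence of One-Point Methods

We first introduce some scalar parameters. Put $K=k+1$. For $1\le j\le k$, let $\pi_j$ be the positive solution of

$$t^2+(m-j-1)t=K(K-j), \tag{2.1}$$

and define

$$p=p(k,m)=\max_{1\le j\le k}\min\{j+1,\pi_j\}. \tag{2.2}$$

Then $p\le K$. Substituting $t=1$ and $t=2$ in (2.1) gives

$$p>1\iff m\le k(k+1),\qquad p\ge2\iff m\le \tfrac12k(k+1). \tag{2.3}$$

Define also $\lambda_j(q)=j+1-m+K(K-j)/q$ for $q>0$. Then

$$q\le\pi_j\iff q\le\lambda_j(q). \tag{2.4}$$

Products of spaces carry the maximum norm. Near $\xi^*$ we write $\varphi=\pm u^m$, where $u$ is smooth and $u(\xi^*)=0<u'(\xi^*)$. After shrinking $\Omega$, we have

$$\|g(x)\|\asymp\|\eta-\gamma(\xi)\|,\qquad \|x-x^*\|\asymp|\xi-\xi^*|+\|g(x)\|. \tag{2.5}$$

The constants in our convergence estimates depend on $F$ only through a lower bound for $|\varphi^{(m)}(\xi^*)|$ and upper bounds, on a fixed ball about $x^*$, for $\|(\partial_\eta g)^{-1}\|$ and finitely many derivatives of $F$. We call a function *flat* at a point if its derivatives of orders $0,\dots,k$ vanish there.

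Optimality is tested on the following classes. Let $Y=Z$ be $\mathbb R$ or $\ell^2$, and let $\Omega$ be the open unit ball of $\mathbb R\times Y$. Write $\|\cdot\|_\infty$ for the supremum norm on the ball of radius $2$ in the complexification. The class $\mathcal F_m(Y,\epsilon)$ consists of the real maps $F$ that are holomorphic on that ball, have a solution $x^*$ of multiplicity $m$, and satisfy

$$\|f-\xi^m\|_\infty\le\epsilon,\qquad\|g-\eta\|_\infty\le\epsilon,\qquad\|x^*\|\le\epsilon .$$

We always take $\epsilon$ small in terms of $m$. By Cauchy's estimates, $\varphi^{(m)}>0$ on $[-1,1]$, so the solution is unique in $\Omega$. The constants mentioned above are then uniform on the class and independent of $\epsilon$.

Let $(\tilde f,\tilde g)$ be the Taylor polynomial of $F$ of degree $k$ at $x=(\xi,\eta)$. Define polynomials in $t$ by

$$\gamma_0(t)=\eta,\qquad \gamma_{i+1}(t)=\gamma_i(t)-\partial_\eta g(x)^{-1}\tilde g(t,\gamma_i(t)),\qquad \tilde\varphi(t)=\tilde f(t,\gamma_k(t)). \tag{2.6}$$

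They require one evaluation and one factorization.

**Lemma 2.1** *Let $d=\|g(x)\|$. For $x$ near $x^*$ and $t$ near $\xi^*$,*

$$\gamma_k(t)-\gamma(t)=O\big((|t-\xi|+d)^K\big), \tag{2.7}$$

$$\tilde\varphi^{(i)}(\xi)-\varphi^{(i)}(\xi)=O(d^{K-i}),\qquad 0\le i\le k. \tag{2.8}$$

**Proof.** Put $\sigma=|t-\xi|+d$. By (2.5), $\gamma_0-\gamma=O(\sigma)$. Suppose that $\gamma_i-\gamma=O(\sigma^{i+1})$ for some $i<k$. Then

$$\tilde g(t,\gamma_i)=g(t,\gamma_i)+O(\sigma^K)=\partial_\eta g(x)(\gamma_i-\gamma)+O(\sigma^{i+2}),$$

so $\gamma_{i+1}-\gamma=O(\sigma^{i+2})$. This proves (2.7), and it follows that $\tilde\varphi-\varphi=O(\sigma^K)$.

If $d=0$, this gives (2.8) at once. Otherwise, note that the $K$-th derivative of $\tilde\varphi-\varphi$ is bounded. Its Taylor polynomial of degree $k$ at $\xi$ is therefore $O(d^K)$ on $[\xi-d,\xi+d]$. Rescaling this interval and using the equivalence of norms on polynomials of degree at most $k$ gives (2.8). ∎

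Let $j$ attain the maximum in (2.2). Put $v(t)=(\tilde\varphi(t)/\tilde\varphi(\xi))^{1/m}$ near $\xi$, and let $v^{-1}$ be its local inverse. Our method, with a parameter $\Lambda>0$, is

$$\hat\xi=\sum_{i=0}^j\frac{(-1)^i}{i!}(v^{-1})^{(i)}(1),\qquad \xi_+=\hat\xi+\Lambda|\xi-\hat\xi|^p,\qquad x_+=(\xi_+,\gamma_k(\xi_+)). \tag{2.9}$$

The first formula is Schröder's step for $\tilde\varphi$. For $j=1$ it reads $\hat\xi=\xi-m\tilde\varphi(\xi)/\tilde\varphi'(\xi)$. For $j=2$ it is Chebyshev's method for a multiple zero.

**Theorem 2.2** *Suppose that (1.4) holds and $m\le k(k+1)$. Let $\beta=K/p$. For every sufficiently large $\Lambda$ there are $\rho,C>0$ such that method (2.9) is well defined on*

$$D=\{x\in\Omega:\ 0<|\xi-\xi^*|<\rho,\ \|g(x)\|\le|\xi-\xi^*|^\beta\}$$

*and maps $D$ into itself. Its iterates from any point of $D$ converge to $x^*$, and*

$$\|x_+-x^*\|\le C\|x-x^*\|^p\qquad(x\in D). \tag{2.10}$$

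**Proof.** Let $x\in D$ and $r=|\xi-\xi^*|$. Suppose first that $\varphi$ is used in place of $\tilde\varphi$. Then $v=u/u(\xi)$, and $\hat\xi$ is the value at $0$ of the Taylor polynomial of $u^{-1}$ of degree $j$ about $u(\xi)$. This value is $\xi^*+O(r^{j+1})$.

Schröder's step is a smooth function of the derivatives of orders $0,\dots,j$, wherever the first two of them are nonzero. It commutes with affine changes of variable and is unchanged when the function is multiplied by a nonzero constant. Substitute $t=\xi^*+(\xi-\xi^*)\tau$, and divide $\varphi$ and $\tilde\varphi$ by $(\xi-\xi^*)^m$.

As $r\to0$, the derivatives of the rescaled $\varphi$ at $\tau=1$ tend to those of $c\tau^m$, with $c\ne0$. By (2.8), the $i$-th derivative of the rescaled $\tilde\varphi$ differs from that of the rescaled $\varphi$ by $O(r^{i-m+\beta(K-i)})$. Since $\beta\ge1$, for $i\le j$ this is $O(r^{\lambda_j(p)-1})$. By (2.4) it is $O(r^{p-1})$, which tends to zero.

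Thus $\hat\xi$ is well defined for small $r$. Since $p\le j+1$, we obtain

$$|\hat\xi-\xi^*|\le C_1r^p .$$

For $\Lambda\ge4C_1$ and small $\rho$, it follows that

$$\tfrac14\Lambda r^p\le\xi_+-\xi^*\le3\Lambda r^p\le r/2 .$$

Now (2.7) gives $\|g(x_+)\|\le C_2r^K=C_2(r^p)^\beta$, with $C_2$ independent of $\Lambda$. If $(\Lambda/4)^\beta\ge C_2$, then $x_+\in D$. Convergence and (2.10) follow from (2.5). ∎

We next show that the exponent cannot be improved. For $F\in\mathcal F_m(\mathbb R,\epsilon)$ put $E_F(x)=(\xi-\xi^*,g(x))$. By (2.5), $\|E_F(x)\|\asymp\|x-x^*\|$.

**Definition 2.3** A *one-point method* is an arbitrary rule $x_+=\Psi(x,F(x),\dots,F^{(k)}(x))$. It is *uniformly superlinear* on $\mathcal F_m(\mathbb R,\epsilon)$ if there exist

* a set $W\subseteq\mathbb R^2$ having interior points arbitrarily close to $0$, and
* a nondecreasing function $w$ with $w(0+)=0$,

such that, for every $F$ in the class and every $x\in\Omega$ with $E_F(x)\in W$,

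$$x_+\in\Omega,\qquad E_F(x_+)\in W\cup\{0\},\qquad\|E_F(x_+)\|\le w(\|E_F(x)\|)\,\|E_F(x)\| .$$

It has *order* $q>1$ if one can take $w(t)=Ct^{q-1}$.

This is the usual form of a local convergence theorem, with the ball replaced by a set of any shape. If that set could depend arbitrarily on $F$, the digits of $x$ could store earlier evaluations, and the method would have memory. By Theorem 2.2, method (2.9) has order $p$ in this sense.

**Theorem 2.4** *If a one-point method is uniformly superlinear on $\mathcal F_m(\mathbb R,\epsilon)$, then $m\le k(k+1)$. If it has order $q>1$, then $q\le p(k,m)$.*

**Proof.** Fix $j\in\{1,\dots,k\}$, to be chosen later, and a small constant $c_0=c_0(k,m,\epsilon)>0$. Suppose that $W$ contains a horizontal segment $J$ of half-length $X>0$ at height $\eta_0\ne0$. Let $M$ be the largest norm of a point of $J$, and assume that $M<1$ and $w(M)\le1/2$. Such segments exist by Definition 2.3. We construct another one from $J$.

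Let $x_0=(\xi_0,\eta_0)$ be the midpoint of the half of $J$ farther from the vertical axis, and put $r=|\xi_0|$. Then $r\ge X/2$ and $\|x_0\|\ge M/2$. Define

$$X_+=c_0\min\Big\{X,\ r^j,\ \min_{j\le i\le k}r^{i+1-m}|\eta_0|^{K-i}\Big\}. \tag{2.11}$$

*Moving the solution.* Let $|a|\le X_+$. Let $P_a$ be the Taylor polynomial of degree $j-1$ of $(\xi/(\xi-a))^m$ at $\xi_0$. Then

$$(\xi-a)^mP_a(\xi)=\xi^m+\sum_{i=j}^{m+j-1}b_i(\xi-\xi_0)^i .$$

After the substitution $\xi=\xi_0\tau$ and division by $\xi_0^m$, the left side depends smoothly on the single small parameter $a/\xi_0$. It equals $\tau^m$ when this parameter is zero. Hence $b_i=O(|a|r^{m-1-i})$, and likewise $P_a(a)=1+O(|a|/r)\ne0$. Set

$$f_a(\xi,\eta)=\xi^m+\sum_{i=j}^{m+j-1}b_i(\xi-\xi_0)^i(1-\eta/\eta_0)^{\max(K-i,0)} .$$

The polynomial $f_a-\xi^m$ is flat at $x_0$, and its coefficients are $O(c_0)$ by (2.11). Moreover, $f_a(\cdot,0)$ has a zero of multiplicity exactly $m$ at $a$.

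*Moving the curve.* Let $x_1=(\xi_1,\eta_1)$ be the output of the method at $x_0$ for $F_0=(\xi^m,\eta)$. Since $\|x_1\|\le\|x_0\|/2$, one of the two coordinate functionals $\ell$ satisfies $|\ell(x_1-x_0)|\ge M/4$. Put $g(x)=\eta\pm c_0\ell(x-x_0)^K$, choosing the sign so that $\eta_+=g(x_1)$ satisfies

$$|\eta_+|\ge c_0(M/4)^K. \tag{2.12}$$

For small $c_0$, all the maps $F=(f_a(\xi,g),g)$ belong to $\mathcal F_m(\mathbb R,\epsilon)$, with $\xi^*=a$. Each gives the same evaluation at $x_0$ as $F_0$, and hence the same output $x_1$. Furthermore,

$$E_F(x_0)=(\xi_0-a,\eta_0)\in J,\qquad E_F(x_1)=(\xi_1-a,\eta_+).$$

So $W$ contains a segment of half-length $X_+$ at height $\eta_+$, whose points have norm at most $w(M)M$.

*Iteration.* Repeating the construction gives segments with half-lengths $X_n$, heights of modulus $d_n$, and largest norms $M_n\to0$. Let $r_n$ be the corresponding values of $r$. Below, $c$ denotes positive constants independent of $n$.

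Suppose that $M_{n+1}\le CM_n^q$ for some $q\ge1$. By (2.12), $cM_n^K\le d_{n+1}\le M_{n+1}$. Hence $q\le K$, and $d_n\ge cr_n^{K/q}$ for $n\ge1$. Since $K/q\ge1$ and $r_n\ge X_n/2$, formula (2.11) gives

$$X_{n+1}\ge cX_n^{h}\quad(n\ge1),\qquad h=\max\{j,\lambda_j(q)\}. \tag{2.13}$$

If $m>k(k+1)$, take $q=j=1$. Then $h=1$, so $M_n\ge X_n\ge c^{n-1}X_1$. This contradicts $M_{n+1}/M_n\to0$.

Finally, suppose that the method has order $q>\max\{1,p\}$. We have seen that $q\le K$, so we can choose $j$ with $j<q\le j+1$. By (2.2), $\pi_j<q$, and then $h<q$ by (2.4). From (2.13) we get $\ln(1/X_n)=O(nh^n)$, whereas $\ln(1/M_n)\ge cq^n$ for large $n$. This contradicts $X_n\le M_n$. ∎

**Remark 2.5**

1. By (2.3), quadratic convergence in the sense of Definition 2.3 needs about $\sqrt{2m}$ derivatives, and that many suffice.
2. Any point near $x^*$ with $\xi\ne\xi^*$ is brought into $D$ by finitely many Newton steps for $g(\xi,\cdot)=0$.
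3. Theorem 2.4 concerns estimates that hold at every step. It does not bound the $R$-order of methods that spend some steps returning to the curve. These are covered in the next section.

## III. Local Convergence of Methods with Memory

An *algorithm* is any deterministic rule that chooses $x_n\in\Omega$ from the evaluations at $x_0,\dots,x_{n-1}$. Let $R(k,m,Y)$ be the supremum of the numbers $\varrho\ge1$ with the following property. For some $\epsilon>0$, some algorithm satisfies

$$\|x_n-x^*\|\le C\theta^{\varrho^n}\qquad(n\ge0) \tag{3.1}$$

for every $F\in\mathcal F_m(Y,\epsilon)$. Here $C$ and $\theta\in(0,1)$ may depend on $F$. Put $Q=k+2$ if $Y=\mathbb R$, and $Q=k+1$ otherwise.

**Theorem 3.1** *Fix $k\ge1$, and let $Y=\mathbb R$ or $Y=\ell^2$. As $m\to\infty$,*

$$\ln R(k,m,Y)=(1+o(1))\,\ln Q\,\frac{\ln\ln m}{\ln m}.$$

This follows from the next two theorems. The first holds for every Banach space $Y$. Its idea is that locating one point of the curve accurately is expensive, while further points very close to it are cheap.

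**Theorem 3.2** *Suppose that (1.4) holds and $m\ge2$. Let $\nu\ge3$ be an integer, and put*

$$N=\lceil\log_Q(m(\nu+1))\rceil+1+(\nu-1)\lceil\log_2(\nu+1)\rceil+\nu .$$

*There is an algorithm which, given a sufficiently small $\delta_0$ and any point within $\delta_0$ of $x^*$, satisfies (3.1) with $\varrho=(\nu-1)^{1/N}$.*

**Proof.** We describe one stage. It starts from $x=(\xi,\eta)$ and a small number $\delta>0$ with $\|x-x^*\|\le\delta$. Constants may now also depend on $\nu$. Put

$$t_i=\xi+2\delta+i\delta^m,\qquad 0\le i<\nu,$$

so that $\delta\le t_i-\xi^*\le4\delta$. We first compute

$$\eta_i=\gamma(t_i)+O(\delta^{m(\nu+1)}). \tag{3.2}$$

For $i=0$, start from $\eta=\gamma(t_0)+O(\delta)$. Repeatedly evaluate at $(t_0,\eta)$ and replace $\eta$ by $\gamma_k(t_0)$. By (2.7), $n$ evaluations leave an error $O(\delta^{K^n})$.

If $Y=\mathbb R$, use instead Hermite interpolation of the inverse of $g(t_0,\cdot)$ at all previous points of this loop, each with multiplicity $K$, and evaluate the interpolant at $0$. By the remainder formula, the errors satisfy $e_n=O(\prod_{l<n}e_l^K)$. Thus $e_n=O(\delta^{K(K+1)^{n-1}})$. For small $\delta$ the errors decrease strictly, so the nodes are distinct, unless $g=0$ is reached and the loop stops.

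In either case, $\lceil\log_Q(m(\nu+1))\rceil+1$ evaluations give $\eta_0$. For $i\ge1$ we have $\eta_0=\gamma(t_i)+O(\delta^m)$. So $\lceil\log_2(\nu+1)\rceil$ Newton steps from $\eta_0$ give $\eta_i$.

Now evaluate at the points $z_i=(t_i,\eta_i)$, and set

$$s_i=|f(z_i)|^{1/m},\qquad x_+=\sum_{i=0}^{\nu-1}z_i\prod_{l\ne i}\frac{s_l}{s_l-s_i}. \tag{3.3}$$

Since $u(t_i)\asymp\delta$, estimate (3.2) gives $s_i=u(t_i)(1+O(\delta^{m\nu}))$. Hence $s_i\asymp\delta$ and $|s_l-s_i|\asymp\delta^m$ for $l\neq i$. The weights in (3.3) are therefore $O(\delta^{-(m-1)(\nu-1)})$.

The smooth curve $\Gamma(s)=(u^{-1}(s),\gamma(u^{-1}(s)))$ satisfies $\Gamma(0)=x^*$ and $z_i=\Gamma(s_i)+O(\delta^{m\nu})$. Formula (3.3) is Lagrange extrapolation to $s=0$, so

$$x_+-x^*=O(\delta^\nu)+O(\delta^{m\nu-(m-1)(\nu-1)})=O(\delta^\nu).$$

If $\delta_0$ is small, the next stage can start from $x_+$ with $\delta_+=\delta^{\nu-1}$. Each stage uses at most $N$ evaluations, all within $O(\delta)$ of $x^*$. This proves (3.1). ∎

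The converse shows that the cost of returning to the curve cannot be shared between stages.

**Theorem 3.3** *Let $Y=\mathbb R$ or $Y=\ell^2$. Let $\nu\ge1$ be an integer such that*

$$m\ge3(K\nu+4)Q^\nu, \tag{3.4}$$

*and put $A=2K\nu+4$. For every small $\epsilon>0$ and every algorithm, there are $F\in\mathcal F_m(Y,\epsilon)$ and $\delta_0\in(0,1)$ such that*

$$\|x_n-x^*\|\ge\delta_0^{A^{\lfloor n/\nu\rfloor+1}}\qquad\text{for every }n\ge0. \tag{3.5}$$

**Proof.** Put $B=K\nu+1$, so that $A=2B+2$, and let $\delta_s=\delta_0^{A^s}$. In this proof, constants depend only on $k,m,\nu$. The number $\delta_0$ is small in terms of these and $\epsilon$.

We answer the evaluations in stages of $\nu$, using polynomial maps

$$F=(f,g),\qquad f=u(\xi)^m+\langle g,\psi\rangle. \tag{3.6}$$

Here $\psi$ takes values in $Y$, and the inner product is extended bilinearly to the complexification. Initially $u=\xi$, $g=\eta$ and $\psi=0$. In stage $s=0,1,\dots$ we shall change $u$, $g$ and $\psi$ by at most $2\delta_s$, $\nu\delta_s$ and $\delta_s$, respectively, in the norm $\|\cdot\|_\infty$. No change will alter an answer already given.

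The total change is thus $O(\delta_0)$. Consequently, at all times $\|g\|_\infty\le3$, we have $1/2\le u'\le2$ on $[-1,1]$, and $u$ has a unique zero $a=O(\delta_0)$ there. Since $\varphi=u^m$, the current map always belongs to $\mathcal F_m(Y,\epsilon)$.

Fix $s$. Write $\delta=\delta_s$ and $I=[a-\delta,a+\delta]$. With $\xi_n$ the first coordinate of $x_n$, put

$$\omega(\xi)=\prod_{n<s\nu}\Big(\frac{\xi-\xi_n}{3}\Big)^K .$$

Then $\|\omega\|_\infty\le1$, and $\omega$ is flat at all points of earlier stages. Our induction hypothesis is

$$|\omega(\xi)|\ge\delta^B\qquad(\xi\in I). \tag{3.7}$$

It holds for $s=0$, where $\omega=1$.

Let $z_1,\dots,z_\nu$ be the points requested in this stage, with first coordinates $t_1,\dots,t_\nu$. Call $z_i$ *near* if $|t_i-a|\le(1-\frac{i}{2\nu})\delta$, and *far* otherwise. Every far point has $|t_i-a|>\delta/2$. If $l<i$, with $z_l$ far and $z_i$ near, then $|t_l-t_i|\ge\delta/(2\nu)$.

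*Step 1: keeping near points off the curve.* Before answering at $z_i$, we change $g$ by at most $\delta$ so that

$$\|g(z_i)\|\ge D_i:=\delta^{(B+3)Q^{i-1}}\qquad\text{if }z_i\text{ is near}. \tag{3.8}$$

Each change will be flat at all previously answered points. By (3.6), the resulting change in $f$ is flat there too.

Let $Y=\mathbb R$. A change is needed only if $z_i$ is near and $|g(z_i)|<D_i$. For $l<i$, put $\ell_l=(\xi-t_l)/3$ if $z_l$ is far, and $\ell_l=(g-g(z_l))/6$ if $z_l$ is near. In the second case, $|g(z_l)|\ge D_l\ge2D_i$. So in both cases

$$\|\ell_l\|_\infty\le1,\qquad \ell_l(z_l)=0,\qquad|\ell_l(z_i)|\ge D_l/(12\nu).$$

The polynomial $h=\delta\omega\prod_{l<i}\ell_l^K$ has norm at most $\delta$ and is flat at all earlier points. Since $Q=K+1$,

$$|h(z_i)|\ge\delta^{B+1}(12\nu)^{-K\nu}\prod_{l<i}D_l^K\ge\delta^{B+3}\prod_{l<i}D_l^K=D_i .$$

Replacing $g$ by one of $g\pm h$ gives (3.8).

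Let $Y=\ell^2$. We keep the range of $g-\eta$ in a finite-dimensional subspace $V$, initially $\{0\}$. When $z_i$ is requested, whether near or far, choose a unit vector $e_i$ orthogonal to $V$ and to the $Y$-components of all points requested so far, including $z_i$. Put $y_i=\langle\eta,e_i\rangle$. Replace $g$ by $g-h_ie_i$, where

$$h_1=\delta\omega,\qquad h_i=\delta(y_{i-1}/2)^K\quad(i\ge2),$$

and adjoin $e_i$ to $V$. Then $\|h_i\|_\infty\le\delta$, the function $h_i$ is flat at all earlier points, and $\langle g,e_l\rangle=y_l-h_l$ for $l\le i$.

Suppose that $z_i$ is near and $\|g(z_i)\|<D_i$. Put $E_l=\delta^{-2}D_l$. By (3.7), $|h_1(z_i)|\ge E_1$. If $|h_l(z_i)|\ge E_l$ for some $l\le i$, then $|y_l(z_i)|\ge E_l/2$. When $l<i$, this gives

$$|h_{l+1}(z_i)|\ge\delta(E_l/4)^K\ge E_{l+1},$$

because $Q=K\ge2$ and $\delta$ is small. By induction $y_i(z_i)\ne0$, contrary to the choice of $e_i$. So (3.8) holds in this case too.

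*Step 2: moving the solution.* Suppose that all $\nu$ answers have been given. Let $\tau=\delta^{2B+1}$. Choose $a_+\in[a-\tau,a+\tau]$ with

$$|a_+-t_i|\ge\tau/(2\nu)\qquad(1\le i\le\nu). \tag{3.9}$$

This is possible because the excluded intervals have total length at most $\tau$. Put

$$\omega_1=\omega\prod_{z_l\text{ far}}\Big(\frac{\xi-t_l}{3}\Big)^K .$$

Then $\|\omega_1\|_\infty\le1$ and $|\omega_1(a_+)|\ge\delta^B(\delta/12)^{K\nu}\ge\delta^{2B}$. Define

$$u_+=u+b\,\omega_1,\qquad b=-u(a_+)/\omega_1(a_+).$$

We have $u_+(a_+)=0$ and $|b|\le2\delta$. Moreover,

$$u_+^m-u^m=\omega_1H,\qquad H=b\sum_{i=0}^{m-1}u_+^iu^{m-1-i}.$$

This difference is flat at the far points and at the points of earlier stages. It remains to hide it at the near points.

*Step 3: hiding the move.* Let $P$ be the Hermite interpolant of $H$ at the distinct first coordinates of the near points, each with multiplicity $K$. If there are no near points, take $P=0$.

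On $I$, both $u$ and $u_+$ are $O(\delta)$, and their derivatives are bounded. Hence $H^{(i)}=O(\delta^{m-i})$ on $I$ for $i<K\nu$. The divided differences in Newton's form of $P$ are bounded by these derivatives, however close the nodes are. Therefore

$$\|P\|_\infty=O(\delta^{m-B+2}). \tag{3.10}$$

Let $v_1,v_2,\dots$ list the vectors $g(z_l)/\|g(z_l)\|^2$ for the near points, each repeated $K$ times. Set

$$\chi=\prod_i(1-\langle g,v_i\rangle),\qquad\chi_1=\sum_iv_i\prod_{l<i}(1-\langle g,v_l\rangle).$$

Then $\chi$ is flat at every near point, and $1-\chi=\langle g,\chi_1\rangle$. By (3.8) and $K/(Q-1)\le2$,

$$\|\chi_1\|_\infty=O\Big(\prod_{l=1}^\nu D_l^{-K}\Big)=O\big(\delta^{-2(B+3)Q^\nu}\big). \tag{3.11}$$

Put $\psi_+=\psi-\omega_1P\chi_1$. Condition (3.4) implies $m\ge B+2(B+3)Q^\nu$. So (3.10) and (3.11) give $\|\psi_+-\psi\|_\infty=O(\delta^2)$, which is at most $\delta$.

Replacing $(u,\psi)$ by $(u_+,\psi_+)$ leaves $g$ unchanged and changes $f$ by

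$$\omega_1H-\omega_1P(1-\chi)=\omega_1\big[(H-P)+P\chi\big].$$

This is flat at every point answered so far, as required.

*Step 4: conclusion.* We have $\delta_{s+1}=\tau\delta$. The interval $I_+=[a_+-\delta_{s+1},a_++\delta_{s+1}]$ lies in $I$, and (3.9) gives

$$|\xi-t_i|\ge3\delta_{s+1}\qquad(\xi\in I_+,\ 1\le i\le\nu). \tag{3.12}$$

On $I_+$, the next polynomial $\omega$ therefore has modulus at least $\delta^B\delta_{s+1}^{K\nu}\ge\delta_{s+1}^B$. This is (3.7) for stage $s+1$.

The maps converge in $\|\cdot\|_\infty$ to some $F\in\mathcal F_m(Y,\epsilon)$ of the form (3.6). Their derivatives converge on $\Omega$, so $F$ reproduces every answer. The algorithm applied to $F$ thus generates exactly the points above. The coordinate $\xi^*$ is the limit of the zeros $a$, so it belongs to all the nested intervals. Now (3.12) gives (3.5). ∎

**Proof of Theorem 3.1.** Apply Theorem 3.2 from the origin, with $\delta_0=\epsilon$ small and $\nu=\lceil\ln m/(\ln\ln m)^2\rceil$. Then $N\sim\log_Qm$ and $\ln(\nu-1)\sim\ln\ln m$. This gives the lower estimate for $\ln R$.

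For the upper estimate, let $\nu$ be the largest integer satisfying (3.4), so that $\nu\sim\log_Qm$. Comparing (3.1) with (3.5) gives

$$\ln R\le\frac{\ln(2K\nu+4)}{\nu}\sim\ln Q\,\frac{\ln\ln m}{\ln m}.\qquad∎$$

**Remark 3.4**

1. Estimate (3.1) corresponds to $\ln\ln(1/\varepsilon)/\ln\varrho+O(1)$ evaluations. The coefficient $c_m$ of Section I is therefore $1/\ln R$.
2. Reporting approximations that are not evaluation points does not help. One can evaluate the current approximation after the $2^i$-th evaluation, for each $i$. This adds only $O(\ln n)$ points to the first $n$, and (3.5) applies to all of them.
3. By appending identity equations, the planar case of Theorem 3.3 carries over to every Banach space of dimension at least two. The growth $\ln m/\ln\ln m$ is thus sharp in all these spaces.
4. For $k=2$, any member of (1.2), applied to $g(t_0,\cdot)=0$, can serve as the cubic corrector in Theorem 3.2. In $\ell^2$ the resulting algorithm is asymptotically optimal as $m\to\infty$.
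5. We have not determined $R$ for fixed $m$, the leading constant in finite dimensions above two, or the corresponding results for higher corank.

## IV. Examples

**Example 4.1** Formula (2.2) gives the following maximal orders. A dash means that no one-point method is uniformly superlinear.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $k=1$ | $2$ | $\sqrt2$ | – | – | – | – | – |
| $k=2$ | $3$ | $\frac{1+\sqrt{13}}2$ | $2$ | $\sqrt7-1$ | $\frac{\sqrt{33}-3}2$ | $\sqrt{10}-2$ | – |
| $k=3$ | $4$ | $1+\sqrt5$ | $2\sqrt2$ | $\frac{\sqrt{33}-1}2$ | $2$ | $2$ | $\frac{\sqrt{73}-5}2$ |

The row $k=2$ bounds the order of (1.2) for every $\alpha$, even if $\alpha$ is chosen from the current evaluation.

**Example 4.2** Consider (1.3). Put $e(s)=\sin\pi s$ and $Y=Z=\{\eta\in C[0,1]:\int_0^1\eta e\,dt=0\}$. Write $x=\xi e+\eta$ and $F=fe+g$.

The integral operator with kernel $G$ is compact and has the simple eigenvalues $(n\pi)^{-2}$, with eigenfunctions $\sin n\pi s$. Hence $\partial_\eta g(0)$ is invertible and $\partial_\xi g(0)=0$, so $\gamma(\xi)=O(\xi^2)$. The symmetry of $G$ gives $f(x)=2\int_0^1x^me\,dt$, and therefore

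$$\varphi(\xi)=2\xi^m\int_0^1e^{m+1}dt+O(\xi^{m+1}).$$

The solution $0$ thus has multiplicity $m$. Theorem 3.2 applies for every $m\ge2$, and Theorem 2.2 with $k=2$ applies for $m\le6$. In particular, for $m=3$ method (2.9) converges quadratically on $D$ using only the data of (1.2), although $F'(0)$ is singular and $F''(0)=0$.

## References

1. I. K. Argyros and S. George, Unified local convergence for some high order methods with one parameter, Global J. Sci. Frontier Res. F, 17(8) (2017).
2. R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, Numer. Math., 20 (1973), 327–341.
3. R. A. Castro Marín, Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).
4. M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).
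5. M. Dallas and S. Pollock, Newton-Anderson at singular points, arXiv:2207.12334.
6. D. W. Decker and C. T. Kelley, Newton's method at singular points I, SIAM J. Numer. Anal., 17 (1980), 66–70.
7. J. A. Ezquerro and M. A. Hernández, On a class of iterations containing the Chebyshev and the Halley methods, Publ. Math. Debrecen, 54 (1999), 403–415.
8. M. Giusti, G. Lecerf, B. Salvy and J.-C. Yakoubsohn, On location and approximation of clusters of zeros: case of embedding dimension one, Found. Comput. Math., 7 (2007).
9. A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, SIAM Review, 27 (1985), 537–563.
10. U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947 (2026).
11. M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329 (2026).
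12. C. T. Kelley, A Shamanskii-like acceleration scheme for nonlinear equations at singular roots, Math. Comp., 47 (1986), 609–623.
13. C. T. Kelley and R. Suresh, A new acceleration method for Newton's method at singular points, SIAM J. Numer. Anal., 20 (1983), 1001–1009.
14. A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, Theoret. Comput. Sci., 359 (2006), 111–122.
15. N. Li and L. Zhi, Computing isolated singular solutions of polynomial systems: case of breadth one, SIAM J. Numer. Anal., 50 (2012), 354–372.
16. A. P. Morgan, A. J. Sommese and C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, Numer. Math., 63 (1992), 391–409.
17. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
18. E. Schröder, Über unendlich viele Algorithmen zur Auflösung der Gleichungen, Math. Ann., 2 (1870), 317–365.
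19. J. F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, 1964.
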